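\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{Remark}{\bf Remark}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Corollary}{\bf Corollary}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]

\begin{document}

\title{A Speed Limit for Fixed-time Synchronization of Uncertain Euler-Lagrange Networks with Actuator Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Euler-Lagrange agents that are known only through bounds on their inertia, Coriolis and load terms can be synchronized with a leader in fixed time if torque is delivered instantly. This paper determines, up to constant factors, what replaces fixed time when torque is delayed. Let $\ell$ be the ratio of the lower inertia bound to the Coriolis bound. For agents with at least three degrees of freedom, any dead time $h>0$ imposes a speed limit of order $\ell/h$ on every causal control law. From initial speeds above the limit, no settling time is valid for the whole uncertainty class. When the leader respects the limit, such a settling time from a large distance $R$ is at least of order $hR/\ell$. Conversely, one distributed controller handles a given class of stable actuators without knowing their lag $\mu$, on a directed graph rooted at the leader. It synchronizes exactly by a prescribed time $T$ when $\mu=0$. When $\mu$ is small and the initial and leader speeds are below a small multiple of $\ell/\mu$, it reaches an error of order $\mu$ by time $T+O(\mu R/\ell)$.
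\end{abstract}

\section{Introduction}

Fixed-time control offers a deadline that can be announced before the initial conditions are known \cite{polyakov2012}. In multi-agent systems it has been obtained for double integrators \cite{zuo2015} and for heterogeneous nonlinear agents \cite{du2020}. For Euler-Lagrange dynamics, \cite{galicki2015} gave a robust finite-time controller for one manipulator, and \cite{huang2015} treated finite-time consensus of a group of mechanical systems. Dong and Chen \cite{dong2022} combined a distributed observer with a robust controller to synchronize uncertain Euler-Lagrange agents in fixed time over a directed graph. Their design uses nothing about an agent except bounds on its inertia, Coriolis and gravity terms, and its deadline holds for every agent within those bounds.

These designs assume that the commanded torque acts at once, and it is known that particular fixed-time laws depend on this idealization. Sampled or discretized versions can diverge from large initial states \cite{levant2013,efimov2017}. Near the target the effect is milder: \cite{levant2010} showed that fast actuators leave homogeneous sliding modes with errors proportional to powers of the actuator time constant. On the other hand, delay alone is no obstacle. Predictors compensate it globally for known forward complete systems \cite{krstic2010}, and \cite{zhang2026} recently obtained fixed-time stabilization of nilpotent linear systems under large unknown delays.

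Less is known when delay and Euler-Lagrange uncertainty are present together. The controller of \cite{sharma2011} gives semi-global ultimate boundedness, which leaves open whether a better law could be global, or even keep a fixed deadline. Negative results for manipulators usually concern one family of laws, such as PID control with scalar gains \cite{zhao2026}. Limits on all feedback laws were established in \cite{xie2000,xue2002} for first-order discrete-time and sampled systems, in which the unknown drift can itself push the state outward. That mechanism is absent for the Coriolis force, which cannot add energy.

This paper shows that the Coriolis uncertainty nevertheless limits every control law, and that the limit can be attained. Write $\ell$ for the ratio of the lower inertia bound to the Coriolis bound, and $R$ for the initial distance to the leader.
\begin{itemize}
\item Suppose an agent has at least three degrees of freedom and a dead time $h>0$. A law that guarantees a settling time for the whole uncertainty class can do so only from initial speeds of order at most $\ell/h$. For a leader of such speed and large $R$, the settling time is at least of order $hR/\ell$ (Theorem~\ref{thlow}). The law may be centralized, may have memory and arbitrarily large torque, and may know $h$. Thus the fixed deadline is lost, and so is the logarithmic settling time of exponential convergence.
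\item One distributed controller serves all stable actuators with a given shape bound, without knowing their order or their lag $\mu$. For $\mu=0$ it synchronizes exactly by a prescribed time $T$ from every initial state. For small $\mu>0$, and initial and leader speeds below a small multiple of $\ell/\mu$, it settles to an error of order $\mu$ by time $T+O(\mu R/\ell)$ (Theorem~\ref{thup}).
\end{itemize}
The two results agree up to factors that depend only on the ratio of the inertia bounds and on the shape bound. As in \cite{xie2000,xue2002}, the unfavorable plant is built along the closed-loop trajectory. The new step is Lemma~\ref{persist}: once the uncertainty about the velocity is large, forces that do no work can renew it without loss within each half delay, whatever torque is applied.

The following notation is used. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $e_1,e_2$ are the first two coordinate vectors. The vector $\mathrm{sig}^a(x)$ has entries $\mathrm{sign}(x_j)|x_j|^a$. For $V\in[0,\infty]$, $\mathrm{sat}_V$ is the projection onto the ball $\|x\|\le V$. Differential inequalities hold almost everywhere.

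\section{Problem Formulation}

The followers and the leader are
\begin{align}
&M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\quad i=1,\cdots,N,\label{plant}\\
&\dot\eta_0=S\eta_0,\quad q_0=E\eta_0,\label{leader}
\end{align}
with $q_i,q_0,\tau_i\in\mathbb R^m$ and $\eta_0\in\mathbb R^n$. As in \cite{dong2022}, the designer knows $S$, $E$ and positive constants such that
\begin{align}
&k_{\underline m}I\le M_i(q)\le k_{\overline m}I,\nonumber\\
&\|C_i(q,v)\|\le k_c\|v\|,\quad \|G_i(q)\|\le k_g.\label{bounds}
\end{align}
A \emph{plant} is a locally Lipschitz triple $(M_i,C_i,G_i)$, with $M_i$ symmetric, that satisfies \eqref{bounds}. It is \emph{mechanical} if $M_i$ has a Lipschitz derivative and $C_i$ is formed from the Christoffel symbols of $M_i$. The load $G_i$ need not be a gradient. The lower bound will use only mechanical plants, and the controller will work for all plants.

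Put
\[
\ell=k_{\underline m}/k_c,\quad \chi=k_{\overline m}/k_{\underline m},\quad g=k_g/(k_{\underline m}\ell).
\]
From now on positions are measured in units of $\ell$ and inertia in units of $k_{\underline m}$, with time unchanged. Then \eqref{bounds} reads
\begin{equation}\label{norm}
I\le M_i\le\chi I,\quad \|C_i(q,v)\|\le\|v\|,\quad \|G_i\|\le g.
\end{equation}
We write $R_i=\|q_i(0)-q_0(0)\|$ and $B=\sup_{t\ge0}\|E\|\|S\eta_0(t)\|$. The number $B$ bounds the speed of the leader and may be infinite.

The torque is produced from a command $u_i$, which is zero for $t<0$, by
\begin{equation}\label{act}
\tau_i(t)=\int_{[0,\infty)}\mathcal A_i(d\theta)\,u_i(t-\theta).
\end{equation}
Here $\mathcal A_i$ is a matrix-valued measure with finite variation $|\mathcal A_i|$. The actuator has \emph{dead time} $h$ if $\mathcal A_i$ is supported in $[h,\infty)$. A \emph{causal law} is any rule that determines locally bounded Borel commands on $[0,t]$ from the motion on $[0,t]$, for every $t$.

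{\bf Guaranteed settling time problem:} Fix the initial conditions, the actuators and tolerances $(\varepsilon_q,\varepsilon_v)$. A causal law \emph{guarantees} the settling time $T_s<\infty$ for agent $i$ if, for every plant,
\begin{equation}\label{goal}
\|q_i(t)-q_0(t)\|\le\varepsilon_q,\quad \|\dot q_i(t)-\dot q_0(t)\|\le\varepsilon_v,\quad t\ge T_s.
\end{equation}
Determine when some $T_s$ can be guaranteed and how small it can be, and find a distributed law that attains this order.

For $\tau_i=u_i$, the answer in \cite{dong2022} is a constant $T_s$ with zero tolerances. Our controller needs the following two assumptions. In the first, $a_{ij}>0$ if agent $i$ receives information from agent $j$, and $a_{ij}=0$ otherwise.

\begin{Assumption}\label{a1}
Every follower is reachable from node $0$ along a directed path.
\end{Assumption}

\begin{Assumption}\label{a2}
A shape bound $A\ge3$ is known. Each actuator is either ideal, meaning $\tau_i=u_i$ and $\mu_i=0$, or has an unknown lag $\mu_i>0$ such that
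\begin{align}
&\mathcal A_i([0,\infty))=I,\quad \int\exp(\theta/\mu_i)\,|\mathcal A_i|(d\theta)\le A,\label{tail}\\
&|\mathcal A_i|([0,\theta])\le A\theta/\mu_i,\quad \theta\ge0.\label{head}
\end{align}
\end{Assumption}

\begin{Remark}
Conditions \eqref{tail} and \eqref{head} say that the response is neither much slower nor much faster than $\mu_i$. A pure delay $h$ satisfies them with $\mu_i=h$. So does the transfer matrix $\exp(-h\mathsf s)W(\mu_i\mathsf s)$, with $A$ depending only on $W$, if $0\le h\le\mu_i$ and $W$ is rational and strictly proper, with $W(0)=I$ and poles in $\mathrm{Re}\,\mathsf s<-1$. The order of $W$ is arbitrary, and unstable zeros are allowed.
\end{Remark}

Two known results will be used.

\begin{Lemma}\label{obs} (Lemma III.1, \cite{dong2022})
Under Assumption~\ref{a1}, let $0<a<1$, $b>1/a$, $\gamma_2,\gamma_3>0$, and let $\gamma_1$ be sufficiently large. The observer
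\begin{align}
\dot\eta_i&=S\eta_i-\gamma_1y_i-\gamma_2\mathrm{sig}^a(y_i)-\gamma_3\mathrm{sig}^b(y_i),\nonumber\\
y_i&=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j)\label{observer}
\end{align}
satisfies $\eta_i(t)=\eta_0(t)$ for $t\ge T_1^*$, with $T_1^*$ independent of the initial conditions.
\end{Lemma}

The explicit bound on $T_1^*$ in \cite{dong2022} tends to zero when the three gains are multiplied by a common large factor. Hence $T_1^*$ can be prescribed.

\begin{Lemma}\label{whitney} (Whitney extension, Chapter VI, Theorem 4, \cite{stein1970})
Let $\mathcal K\subset\mathbb R^m$ be compact and let $\mathsf n:\mathcal K\to\mathbb R^m$ be Lipschitz. Suppose $|\mathsf n(x)^T(y-x)|\le L\|y-x\|^2$ for some $L$ and all $x,y\in\mathcal K$. Then there is a function $\Phi_0:\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that $\Phi_0=0$ and $\nabla\Phi_0=\mathsf n$ on $\mathcal K$.
\end{Lemma}

\section{Speed limit analysis}

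Throughout this section $m\ge3$, $\chi>1$, and agent $i$ has dead time $h>0$. We fix a causal law and all data except the plant of agent $i$, and drop the index. The law may use all the fixed data. The only properties of the loop that matter are that $\tau$ is locally bounded, that $\tau=0$ on $[0,h)$, and that $\tau$ on $[0,t+h]$ is determined by the motion on $[0,t]$.

Divide time into windows $I_j=[j\Delta,(j+1)\Delta]$, and set
\[
\Delta=\frac h2,\quad \bar p=\frac1{12},\quad D_*=\frac{16\pi\cdot300^2}{\bar p\Delta}.
\]
Let $m_0=\min\{2,(1+\chi)/2\}$ and $f=\tau/m_0$. We first study the auxiliary system
\begin{align}
&\dot q=v,\quad \dot v=f+w(v,p)+d,\nonumber\\
&w(v,p)=\|v\|^2p-(p^Tv)v,\quad \|p(t)\|\le\bar p,\label{aux}
\end{align}
and later realize its motions by mechanical plants. The measurable signal $p$ is called the \emph{steering}. It can produce any $w$ with $w\perp v$ and $\|w\|\le\bar p\|v\|^2$. Since $w$ does no work, solutions exist on the whole window.

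In the next two lemmas $d=0$, the window is written as $[0,\Delta]$, and $f$ is a given bounded function. With $F(t)=\int_0^tf$, the unsteered velocity starting from $x$ is $x+F(t)$. We say that $x$ can be \emph{deflected by $D$} if some steering gives $\|v(\Delta)-x-F(\Delta)\|\ge D$.

\begin{Lemma}\label{create}
If $D\ge D_*$ and $\int_0^\Delta\|x+F\|^2dt\ge9D^2\Delta$, then $x$ can be deflected by $D$.
\end{Lemma}

\begin{Proof}
Let $Q_r=I-e_re_r^T$. Since $\|Q_1y\|^2+\|Q_2y\|^2\ge\|y\|^2$, one $r\in\{1,2\}$ satisfies $\int_0^\Delta\|Q_r(x+F)\|^2dt\ge\frac92D^2\Delta$. Take $p=\bar pe_r$ and put $\xi=v-x-F$. Then
\[
e_r^T\dot\xi=\bar p\|Q_rv\|^2\ge\bar p\Big(\frac12\|Q_r(x+F)\|^2-\|\xi\|^2\Big).
\]
If $\|\xi\|<D$ on the whole window, integration gives $D>\frac54\bar pD^2\Delta$, contrary to $\bar pD\Delta\ge1$. So $\|\xi\|$ reaches $D$. Setting $p=0$ from that moment keeps $\xi$ constant.
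\end{Proof}

The next lemma has no slack: when $f=0$ and $x_2=-x_1$, conservation of speed excludes any larger deflection. This exact form is what allows it to be repeated indefinitely.

\begin{Lemma}\label{persist}
If $D=\|x_1-x_2\|\ge D_*$, then for every $f$ at least one of $x_1,x_2$ can be deflected by $D$.
\end{Lemma}

\begin{Proof}
By Lemma~\ref{create} we may assume $\int_0^\Delta\|x_1+F\|^2dt<9D^2\Delta$. Then $\|x_1+F\|\le5D$ on a set of measure at least $\Delta/2$.

Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $x_1-x_2$. On the above set of times, $\Pi F$ lies in a square of side $10D$. Divide it into $300^2$ equal squares. One of them, with center $F_*$, yields a set $\mathcal T$ of times such that
\[
\mathrm{meas}\,\mathcal T\ge\frac{\Delta}{2\cdot300^2},\quad \|\Pi F(t)-F_*\|\le\frac D{40}\ \text{ on }\mathcal T.
\]
Let $\omega=\bar pD/8$ on $\mathcal T$ until $\vartheta(t)=\int_0^t\omega$ reaches $\pi$, and let $\omega=0$ at all other times. The value $\pi$ is reached because $D\ge D_*$.

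Let $\Omega$ be $\Pi$ followed by a quarter turn of the plane, so that $\Omega^T=-\Omega$. For $r=1,2$, consider
\begin{equation}\label{rot}
\dot v=f+\omega\Omega v,\quad v(0)=x_r.
\end{equation}
The variable $z=\Pi(v-F)+F_*$ starts at $z_r=\Pi x_r+F_*$ and obeys $\dot z=\omega\Omega(z+\Pi F-F_*)$. Therefore
\[
z(t)=\exp(\vartheta(t)\Omega)z_r+\zeta(t),\quad \|\zeta(t)\|\le\pi D/40,
\]
with the same function $\zeta$ for both values of $r$. Since $\omega\Omega v$ lies in the plane,
\begin{equation}\label{change}
v(\Delta)-x_r-F(\Delta)=-2z_r+\zeta(\Delta).
\end{equation}
If $\|z_r\|\ge D/4$, then $\|v\|\ge D/4-(\pi+1)D/40\ge D/8$ on $\mathcal T$. In that case $\|\omega\Omega v\|\le\bar p\|v\|^2$, so \eqref{rot} comes from a steering.

Note that $z_1-z_2=x_1-x_2$. If both $\|z_r\|\ge D/4$, both vectors \eqref{change} are attainable. They are $2D$ apart, so one has norm at least $D$. Otherwise one $\|z_r\|$ is below $D/4$ and the other exceeds $3D/4$. For the latter, \eqref{change} has norm greater than $3D/2-\pi D/40>D$.
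\end{Proof}

A steering depends on time, whereas a plant depends on position. We connect the two by means of motions that never return to a point.

Fix a first piece on $I_0$, where $f=0$, with $p=0$. If $v(0)\ne0$, take $d=0$. If $v(0)=0$, take $d=\alpha(t)e_1$, where $\alpha\ge0$ is Lipschitz, is a positive constant near $0$, vanishes at $\Delta$, and is bounded by $\min\{g/2,D_*/\Delta\}$. In both cases the path is a straight segment.

A solution of \eqref{aux} on $[0,j\Delta]$, $j\ge1$, that begins with this piece is called \emph{regular} if:
\begin{itemize}
\item $m_0f$ is the torque that the control loop produces in response to this motion;
\item $p$ and $d$ are Lipschitz and vanish at $j\Delta$, and $\|d\|\le g/2$;
\item $q$ is injective, and $v(t)\ne0$ for $t>0$.
\end{itemize}

\begin{Lemma}\label{realize}
Every regular motion is the closed-loop motion of a mechanical plant.
\end{Lemma}

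\begin{Proof}
Let $\gamma$ be the arclength parametrization of the path $\mathcal K$. Away from the initial segment the speed is bounded below and the acceleration is bounded, so $\gamma'$ is Lipschitz. As $\gamma$ is also injective, its inverse is Lipschitz. Let $\mathsf n$ be the component of $p$ normal to the path. Both $\mathsf n$ and $d$ are then Lipschitz functions on $\mathcal K$. From $\mathsf n\perp\gamma'$ we get $|\mathsf n(x)^T(y-x)|\le L\|y-x\|^2$ on $\mathcal K$, so Lemma~\ref{whitney} provides $\Phi_0$.

Choose a smooth function $\varsigma$ with values in $[0,1]$, equal to $1$ near $\mathcal K$, and compactly supported in the set where $\|\nabla\Phi_0\|<3\bar p/2$. For small $\sigma>0$, the function $\Phi=\sigma\varsigma\sin(\Phi_0/\sigma)$ satisfies $|\Phi|\le\sigma$ and $\|\nabla\Phi\|\le2\bar p$. On $\mathcal K$ we still have $\Phi=0$ and $\nabla\Phi=\mathsf n$. Define
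\begin{align*}
M&=m_0(1+2\Phi)I,\\
C&=m_0\big((\nabla\Phi^Tv)I+v\nabla\Phi^T-\nabla\Phi\,v^T\big).
\end{align*}
Then $C$ is the Christoffel matrix of $M$, and $\|C\|\le6m_0\bar p\|v\|\le\|v\|$. Since $1<m_0<\chi$, we have $I\le M\le\chi I$ for small $\sigma$. Let $G$ be a Lipschitz extension of $-m_0d$ from $\mathcal K$, composed with $\mathrm{sat}_g$.

Along the motion, $M=m_0I$ and $Cv=-m_0\|v\|^2\mathsf n=-m_0w(v,p)$. Thus \eqref{aux} is exactly \eqref{plant}. The torque in each window is determined by earlier windows, so the closed-loop solution is unique.
\end{Proof}

\begin{Lemma}\label{approx}
Continue a regular motion on $[0,j\Delta]$ through $I_j$, using the torque produced by the loop, any steering, and $d=0$. Then there are regular continuations arbitrarily close to this one, uniformly in $(q,v)$.
\end{Lemma}

\begin{Proof}
The force $f$ on $I_j$ does not depend on the continuation. Solutions of \eqref{aux} depend continuously on $p$ in the $L^1$ norm. We may therefore take $p$ smooth and zero near both ends of $I_j$.

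Since $v(j\Delta)\ne0$, there is $t_*$ in the interior of $I_j$ such that $q$ is injective on $[0,t_*]$ and $v\ne0$ on $(0,t_*]$. Choose a smooth function $\varrho$ that vanishes for $t\le t_*$, with $\dot\varrho>0$ for $t>t_*$ and $\ddot\varrho((j+1)\Delta)=0$. For $z\in\mathbb R^m$, the curve $q+\varrho z$ solves \eqref{aux} on $I_j$ with
\[
d=\ddot\varrho z+w(v,p)-w(v+\dot\varrho z,p).
\]
This $d$ is Lipschitz, vanishes at both ends of $I_j$, and tends to zero uniformly as $z\to0$.

The new curve can stop or meet itself only if
\[
z=-\frac{v(t)}{\dot\varrho(t)}\quad\text{or}\quad z=-\frac{q(t)-q(t')}{\varrho(t)-\varrho(t')}
\]
for some $t>t_*$ and $0\le t'<t$. These values form locally Lipschitz images of sets of dimension one and two. They have measure zero because $m\ge3$, so arbitrarily small $z$ avoid them.
\end{Proof}

\begin{Theorem}\label{thlow}
There is an absolute constant $\kappa_0\ge1$ with the following property. Let $m\ge3$ and $\chi>1$, and let agent $i$ have dead time $h>0$. Suppose that, from given initial conditions, a causal law achieves \eqref{goal} for every mechanical plant, with $\varepsilon_q\le1$, $\varepsilon_v\le1/h$ and a common $T_s<\infty$. Then
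\begin{equation}\label{limit}
\|\dot q_i(0)\|\le\frac{\kappa_0}h,\quad
\limsup_{t\to\infty}\frac1t\int_0^t\|\dot q_0\|\le\frac{2\kappa_0}h.
\end{equation}
If in addition $\|\dot q_0(t)\|\le\kappa_0/h$ for all $t$, then
\begin{equation}\label{lower}
T_s\ge\frac{hR_i}{2\kappa_0}-h.
\end{equation}
\end{Theorem}

\begin{Proof}
Put $\kappa_0=4hD_*$. Two regular motions on $[0,(j+1)\Delta]$ form a \emph{fork in $I_j$} if they agree on $[0,j\Delta]$ and their final velocities differ by more than $D_*$.

We claim that no fork exists. The two motions of a fork in $I_j$ receive the same torque in $I_{j+1}$, because $h=2\Delta$. By Lemma~\ref{persist}, one of them has a steered and an unsteered continuation whose final velocities differ by more than $D_*$. Lemma~\ref{approx} turns these into a fork in $I_{j+1}$. By induction there is a fork that ends after $T_s$. By Lemma~\ref{realize}, its two motions belong to mechanical plants. For one of them the final velocity error exceeds $D_*/2>1/h$, contrary to \eqref{goal}.

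Now take any regular motion on $[0,j\Delta]$. Its unsteered continuation satisfies
\begin{equation}\label{rms}
\int_{I_j}\|v\|^2dt\le9D_*^2\Delta.
\end{equation}
Otherwise Lemma~\ref{create}, with some $D>D_*$, and Lemma~\ref{approx} would give a fork. The torque vanishes in $I_0$ and $I_1$, so \eqref{rms} for $j=1$ gives $\|v(0)\|\le3D_*$. This proves the first part of \eqref{limit}.

By \eqref{rms}, each unsteered continuation has length at most $3D_*\Delta$. Lemma~\ref{approx} gives a regular one of length at most $4D_*\Delta$. Repeating this and applying Lemma~\ref{realize}, we obtain for every $t$ a mechanical plant with
\begin{equation}\label{length}
\int_0^t\|\dot q_i\|\le\frac{\kappa_0}h(t+h).
\end{equation}
Together with the velocity bound in \eqref{goal}, this proves the second part of \eqref{limit}. Finally, \eqref{length} at $t=T_s$ and the bound on the leader's speed give $R_i\le1+\kappa_0(2T_s+h)/h$, which implies \eqref{lower}.
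\end{Proof}

\begin{Remark}
Both uncertainty and delay are needed. If a mechanical plant and a pure delay are known, the state at time $h$ can be computed, and inverse dynamics joins the leader at any chosen later time. In the proof, the inertia is arbitrarily close to a constant, the load can be taken arbitrarily small, and no solution escapes in finite time. The second derivatives of the inertia are not uniformly bounded, since \eqref{bounds} does not bound them. The theorem therefore makes no claim about designs that know a finite parametrization or such extra bounds. Nor does it address settling times that depend on the unknown plant.
\end{Remark}

\section{Robust controller design}

Theorem~\ref{thlow} suggests approaching the leader at a speed proportional to $1/\mu_i$. We combine this cap with unit-vector feedback of the kind used in \cite{galicki2015,dong2022}. In this section $m\ge1$ and $\chi\ge1$ are arbitrary, the index $i$ is dropped, and $v=\dot q$.

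Given $T>0$, tune \eqref{observer} so that $T_1^*\le T/2$, and put
\[
\lambda=\max\{200/T,\ \|S\|,\ \sqrt g\}.
\]
The remaining parameters depend only on $A$ and $\chi$:
\begin{align*}
&\epsilon=\frac1{16A\chi},\quad K=400A\chi^2,\quad \Lambda=3AK,\quad J=2\ln\frac1\epsilon,\\
&\Gamma=\frac{4\Lambda J}\epsilon,\quad c_0=\frac1{200\Gamma\Lambda},\\
&\kappa_1=\frac{c_0}{640A^2\chi^2},\quad \kappa_2=\frac{64A^2\chi^2}{c_0}.
\end{align*}
For a cap $V\in[0,\infty]$ and the observer state $\eta$, define
\begin{align}
&\bar q=q-E\eta,\quad \bar v=v-ES\eta,\quad \beta=\|E\|\|S\eta\|,\nonumber\\
&\nu=\max\{\|\bar q\|^{1/2},\epsilon\|\bar v\|/\lambda\},\nonumber\\
&\phi=\mathrm{sat}_V(\lambda\|\bar q\|\bar q+\lambda\bar q/\nu),\quad s=\bar v+\phi,\nonumber\\
&\rho=\lambda+\beta+\|v\|+\|\phi\|,\quad u=-K\rho^2\frac s{\|s\|}.\label{law}
\end{align}
We set $\phi=0$ when $\nu=0$. As in Filippov's definition, $u$ may be any vector of norm at most $K\rho^2$ when $s=0$. The estimates below hold for every such solution.

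The controller runs in three stages.
\begin{enumerate}
\item \emph{Pulse.} Put $\rho_0=\lambda+\|v(0)\|$, $U=K\rho_0^2/2$ and $t_p=1/(10AK\rho_0)$. Apply $u=Ue_1$ on $[0,t_p)$. Then compute
\[
\hat\mu=\inf\Big\{t\in(0,t_p]:e_1^T(v(t)-v(0))\ge\frac{Ut}{2\chi}\Big\},
\]
with $\hat\mu=t_p$ if the set is empty.
\item \emph{Braking.} On $[t_p,T/2)$, apply \eqref{law} with $\eta$ replaced by $0$ and $V=0$.
\item \emph{Tracking.} From $T/2$ on, apply \eqref{law} with $V=c_0/(4A\chi\hat\mu)$. This is infinite if $\hat\mu=0$.
\end{enumerate}

Old commands remain stored in the actuator. We keep track of them through the condition
\begin{equation}\label{memory}
\|u(t-\theta)\|\le K\rho(t)^2\exp\Big(\frac\theta{2\mu}\Big),\quad \theta>0.
\end{equation}

\begin{Lemma}\label{inner}
Let \eqref{law} be applied from time $t_0$ with $\eta=\eta_0$. Suppose $\mu>0$, \eqref{tail} holds, \eqref{memory} holds at $t_0$, and
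\[
\Sigma:=\lambda+B+V+\|v(t_0)\|\le c_0/\mu.
\]
Then \eqref{memory}, $\|s\|\le2\Sigma$ and $\rho\le4\Sigma$ hold for all $t\ge t_0$, and
\begin{equation}\label{tube}
\|s(t)\|\le\Gamma\mu\rho(t)^2,\quad t\ge t_0+2/\lambda.
\end{equation}
For an ideal actuator, solutions exist for all time and \eqref{tube} holds with $\mu=0$, without any restriction on $B$, $V$ or $v(t_0)$.
\end{Lemma}

\begin{Proof}
We first bound $\dot\phi$. Where $\nu>0$, we have $\|\bar q\|\le\nu^2$, $\|\bar v\|\le\lambda\nu/\epsilon$ and $|\dot\nu|\le\lambda/(2\epsilon)+\epsilon\|\dot{\bar v}\|/\lambda$. Hence the derivative of $\lambda\bar q/\nu$ is bounded by $2\lambda^2/\epsilon+\epsilon\|\dot{\bar v}\|$. This function is continuous and vanishes where $\nu=0$, so it is locally Lipschitz in time with the same bound.

The derivative of $\lambda\|\bar q\|\bar q$ is bounded by $2\lambda\|\bar q\|\rho$. Saturation multiplies derivatives by at most the factor by which it shortens its argument. This factor times $\lambda\|\bar q\|$ is at most $\lambda$ if $\|\bar q\|\le1$, and at most $\|\phi\|$ otherwise. Thus
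\begin{equation}\label{dphi}
\|\dot\phi\|\le(2+2/\epsilon)\rho^2+\epsilon\|\dot{\bar v}\|.
\end{equation}
Each of $\|Cv+G\|$, $\|\ddot q_0\|$ and $|\dot\beta|$ is at most $\rho^2$. Also,
\begin{equation}\label{rhos}
\lambda+\|s\|\le\rho\le\lambda+2\beta+2\|\phi\|+\|s\|.
\end{equation}

Let $\mu>0$. Since $\rho(t_0)\le\Sigma$, we can work on the maximal interval on which $\rho\le5\Sigma$. Put
\[
P(t)=\max_{t_0\le t'\le t}\rho(t')\exp\Big(-\frac{t-t'}{4\mu}\Big).
\]
Then \eqref{memory} holds with $P$ in place of $\rho$, and \eqref{tail} gives $\|\tau\|\le AKP^2$. It follows that $\|\dot{\bar v}\|\le2AKP^2$ and, by \eqref{dphi},
\begin{equation}\label{rates}
\|\dot\phi\|\le\frac{KP^2}{4\chi},\quad \|\dot s\|\le\Lambda P^2,\quad |\dot\rho|\le\Lambda P^2.
\end{equation}
As long as $P\le2\rho$, we get $\dot\rho\ge-20\Lambda\Sigma\rho\ge-\rho/(4\mu)$, which implies $P=\rho$. By continuity, $P=\rho$ on the entire interval. This proves \eqref{memory} there.

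Next suppose that $t\ge t_0+J\mu$ and $\|s(t)\|\ge\Gamma\mu\rho(t)^2$. For $0\le\theta\le J\mu$, \eqref{rates} gives $|1/\rho(t-\theta)-1/\rho(t)|\le\Lambda J\mu$. By the choice of $c_0$,
\begin{align*}
|\rho(t-\theta)^2-\rho(t)^2|&\le\epsilon\rho(t)^2,\\
\|s(t-\theta)-s(t)\|&\le2\Lambda J\mu\rho(t)^2\le\epsilon\|s(t)\|/2.
\end{align*}
So the unit vector $s/\|s\|$ changes by at most $\epsilon$, and $\|u(t-\theta)-u(t)\|\le2\epsilon K\rho(t)^2$. For $\theta>J\mu$, \eqref{memory} bounds the same difference by $2\epsilon K\rho(t)^2\exp(\theta/\mu)$. Using \eqref{tail}, we obtain
\[
\|\tau-u\|\le4A\epsilon K\rho^2=\frac{K\rho^2}{4\chi}.
\]
Since $\chi^{-1}I\le M^{-1}\le I$, it follows that
\begin{equation}\label{decrease}
\frac d{dt}\|s\|\le\Big(-\frac K\chi+\frac K{4\chi}+2+\frac K{4\chi}\Big)\rho^2\le-2\rho^2.
\end{equation}

On $[t_0,t_0+J\mu]$, \eqref{rates} gives $\|s\|\le\Sigma+25\Lambda J\mu\Sigma^2\le2\Sigma$. Afterwards \eqref{decrease} applies whenever $\|s\|\ge\Sigma$, because $25\Gamma\mu\Sigma\le1$. Hence $\|s\|\le2\Sigma$, and \eqref{rhos} gives $\rho\le4\Sigma$. The maximal interval is therefore $[t_0,\infty)$.

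Finally, let $\sigma=\|s\|-\Gamma\mu\rho^2$. When $\sigma>0$ and $t\ge t_0+J\mu$,
\[
\dot\sigma\le-2\rho^2+2\Gamma\Lambda\mu\rho^3\le-\rho^2\le-(\lambda+\sigma)^2.
\]
Thus $\sigma$ becomes nonpositive within a further time $1/\lambda$ and stays so. As $J\mu\le1/\lambda$, \eqref{tube} follows.

For an ideal actuator, \eqref{rates} holds with $P=\rho$, and \eqref{decrease} holds whenever $s\ne0$. So $\|s\|$ is nonincreasing and vanishes within time $1/\lambda$. Since $\phi$ is a nonnegative multiple of $\bar q$, we have $\frac d{dt}\|\bar q\|\le\|s\|$. Hence $\bar q$, $\phi$ and $v$ are bounded on bounded intervals.
\end{Proof}

\begin{Lemma}\label{outer}
Under the conditions of Lemma~\ref{inner} with $\mu>0$, suppose $\Sigma\le2V$, and put $\delta=18\Gamma\mu(\lambda+B)^2$. Then
\[
\|\bar q(t)\|\le64\delta^2/\lambda^2,\quad \|\bar v(t)\|\le11\delta
\]
for $t\ge t_0+46/\lambda+4\|\bar q(t_0)\|/V$. For an ideal actuator and $V=\infty$, both errors vanish for $t\ge t_0+14/\lambda$.
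\end{Lemma}

\begin{Proof}
From $\dot{\bar q}=s-\phi$ we get $\frac d{dt}\|\bar q\|\le\|s\|-\|\phi\|$. At $t_1=t_0+2/\lambda$, therefore,
\begin{equation}\label{q1}
\|\bar q(t_1)\|\le\|\bar q(t_0)\|+8V/\lambda.
\end{equation}
For $t\ge t_1$, \eqref{tube} gives $\|s\|\le\rho/3$, and \eqref{rhos} then gives $\rho\le3(\lambda+B+\|\phi\|)$. Substituting this in \eqref{tube} and using $18\Gamma\mu V\le1/4$ yields $\|s\|\le\delta+\|\phi\|/4$. Consequently,
\begin{equation}\label{qv}
\frac d{dt}\|\bar q\|\le\delta-\frac34\|\phi\|,\quad \|\bar v\|\le\delta+\frac54\|\phi\|.
\end{equation}

Let $\psi(r)=\min\{V,\lambda(r^2+r^{1/2})\}$, so that $\|\phi\|\le\psi(\|\bar q\|)$. Suppose $\psi(\|\bar q\|)>8\delta$. If $\|\bar q\|\ge1$, then $\|\phi\|\ge\psi(\|\bar q\|)/2$. If $\|\bar q\|<1$, then \eqref{qv} gives $\|\bar v\|\le3\lambda\|\bar q\|^{1/2}$, so $\nu=\|\bar q\|^{1/2}$ and $\|\phi\|=\psi(\|\bar q\|)$. In both cases
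\[
\frac d{dt}\|\bar q\|\le-\frac14\psi(\|\bar q\|).
\]
The set $\psi(\|\bar q\|)\le8\delta$ is thus invariant after $t_1$. It is reached within time
\[
4\int_0^{\|\bar q(t_1)\|}\frac{dr}{\psi(r)}\le\frac{4\|\bar q(t_1)\|}V+\frac{12}\lambda.
\]
Together with \eqref{q1}, this gives the stated time. Since $8\delta<\lambda+B\le V$, in this set we have $\lambda\|\bar q\|^{1/2}\le8\delta$, and \eqref{qv} gives $\|\bar v\|\le11\delta$.

For an ideal actuator, $s=0$ after $t_1$. Then \eqref{qv} holds with $\delta=0$, and the same argument applies with $V=\infty$.
\end{Proof}

\begin{Theorem}\label{thup}
Under Assumptions~\ref{a1} and \ref{a2}, the observer \eqref{observer} and the three-stage controller have the following properties, for all plants and all initial observer states.

(i) If $\mu_i=0$, then $q_i(t)=q_0(t)$ for all $t\ge T$, for every initial state of the agent and of the leader.

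(ii) If $\mu_i>0$ and $\mu_i(\lambda+B+\|\dot q_i(0)\|)\le\kappa_1$, then for every initial position and all $t\ge T+\kappa_2\mu_iR_i$,
\[
\|q_i(t)-q_0(t)\|\le\delta_i^2/\lambda^2,\quad \|\dot q_i(t)-\dot q_0(t)\|\le\delta_i,
\]
where $\delta_i=\kappa_2\mu_i(\lambda+B)^2$.
\end{Theorem}

\begin{Proof}
During the pulse, $\|\dot v\|\le AU+4\rho_0^2\le AK\rho_0^2$ as long as $\lambda+\|v\|\le2\rho_0$. Hence $0.9\rho_0\le\lambda+\|v\|\le1.1\rho_0$ on $[0,t_p]$, and $\|Cv+G\|\le U/(4\chi)$ there.

If $\mu=0$, then $e_1^T\dot v\ge3U/(4\chi)$, so $\hat\mu=0$. By Lemma~\ref{inner} the solution exists through the braking stage. Lemmas~\ref{obs} and \ref{outer} give exact tracking from $T/2+14/\lambda\le T$ on. This proves (i).

If $\mu>0$, then during the pulse \eqref{tail} and \eqref{head} give
\[
\|\tau(t)-Ue_1\|\le AU\exp(-t/\mu),\quad \|\tau(t)\|\le AUt/\mu.
\]
By integration,
\[
\frac{3Ut}{4\chi}-AU\mu\le e_1^T(v(t)-v(0))\le\frac{AUt^2}{2\mu}+\frac{Ut}{4\chi}.
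\]
The hypothesis of (ii) implies $4A\chi\mu\le t_p$. Therefore $\mu/(2A\chi)\le\hat\mu\le4A\chi\mu$. With $\Sigma_0=\rho_0+B$, the cap in the tracking stage satisfies
\begin{equation}\label{cap}
40\Sigma_0\le\frac{c_0}{16A^2\chi^2\mu}\le V\le\frac{c_0}{2\mu}.
\end{equation}

At $t_p$, \eqref{memory} holds because $U\le K(0.9\rho_0)^2$. Lemma~\ref{inner}, applied with the zero leader and zero cap, shows that $\lambda+\|v\|\le5\rho_0$ and \eqref{memory} hold throughout the braking stage. The switch at $T/2$ can only increase $\rho$, so it preserves \eqref{memory}. At that time $\eta=\eta_0$, and \eqref{cap} gives $\Sigma\le2V\le c_0/\mu$. Moreover, $\|\bar q(T/2)\|\le R_i+5\Sigma_0T/2$. By Lemma~\ref{outer}, the error bounds hold from the time
\[
\frac T2+\frac{46}\lambda+\frac{10\Sigma_0T}V+\frac{4R_i}V\le T+\kappa_2\mu R_i.
\]
Since $11\delta\le\delta_i$, (ii) follows.
\end{Proof}

A pure delay satisfies the hypotheses on the actuator in both theorems. Combining them gives the following answer to the guaranteed settling time problem.

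\begin{Corollary}\label{cor}
Let Assumption~\ref{a1} hold, with $m\ge3$, $\chi>1$ and $B<\infty$. Fix $T>0$, $\dot q_i(0)$ and tolerances $\varepsilon_q,\varepsilon_v\in(0,1]$. For every sufficiently small pure delay $h>0$ and every initial position, the infimum $T_{\rm opt}$ of the settling times guaranteed for agent $i$ by causal laws satisfies
\[
\frac{hR_i}{2\kappa_0}-h\le T_{\rm opt}\le T+\kappa_2hR_i.
\]
The upper bound is achieved by a distributed law that does not depend on $h$.
\end{Corollary}

\begin{Remark}
In the original units, $hR_i$ becomes $hk_cR_i/k_{\underline m}$. The restrictions on $B$ and $\dot q_i(0)$ in Theorem~\ref{thup}(ii) have the same order as the necessary conditions \eqref{limit}. The residual errors, of order $\mu_i^2$ in position and $\mu_i$ in velocity, are those known for second-order sliding modes with fast actuators \cite{levant2010}. The first two stages disturb an agent that starts in synchrony, so Lyapunov stability from time zero is not asserted. After $T/2$ the command is a memoryless function of $q_i$, $\dot q_i$ and $\eta_i$.
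\end{Remark}

\section{An Example}

Take agents with three degrees of freedom and the numerical bounds used in \cite{dong2022}, namely $k_{\underline m}=10/3$, $k_{\overline m}=25/2$, $k_c=3$ and $k_g=50$. Then $\ell=10/9$, $\chi=15/4$ and $g=27/2$. Let the leader be given by
\[
S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad E=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.
\]
In normalized units it moves on a circle of radius $r=\|\eta_0(0)\|$ at speed $B=r$. Suppose Assumption~\ref{a1} holds and the agents start at rest.

With ideal actuators, Theorem~\ref{thup} gives exact synchronization by time $T$ for all $r$ and $R_i$. With a pure delay $h$, both quantities matter. If $hr>2\kappa_0$, no causal law guarantees a settling time, even with the loose tolerances $(1,1/h)$. If $h(\lambda+r)\le\kappa_1$, the same controller as before reaches the errors of Theorem~\ref{thup}(ii) by time $T+\kappa_2hR_i$.

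Now let $h$ be small enough for Corollary~\ref{cor}, and ask for the deadline $2T$. It is met whenever $R_i\le T/(\kappa_2h)$. No law can guarantee it once $R_i>2\kappa_0(2T/h+1)$. The radius within which a fixed deadline can be promised is thus inversely proportional to the delay.

\section{Conclusion}

For Euler-Lagrange agents with at least three degrees of freedom that are known only through the bounds \eqref{bounds}, a small delay replaces the fixed settling time by one that grows linearly with the initial distance. It also creates a speed above which no settling time can be guaranteed. A distributed controller attains the order of both limits without knowing the delay, and it keeps exact fixed-time convergence when the actuators are ideal. The constants in the two bounds are far apart and have not been optimized. Their sharp values, the case of two degrees of freedom, and the effect of bounds on higher derivatives of the inertia are not settled here.

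\begin{thebibliography}{99}

\bibitem{polyakov2012}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, no.~8, pp. 2106--2110, 2012.

\bibitem{zuo2015}
Z.~Zuo, ``Nonsingular fixed-time consensus tracking for second-order multi-agent networks,'' \emph{Automatica}, vol.~54, pp. 305--309, 2015.

\bibitem{du2020}
H.~Du, G.~Wen, D.~Wu, Y.~Cheng, and J.~L\"u, ``Distributed fixed-time consensus for nonlinear heterogeneous multi-agent systems,'' \emph{Automatica}, vol.~113, 108797, 2020.

\bibitem{galicki2015}
M.~Galicki, ``Finite-time control of robotic manipulators,'' \emph{Automatica}, vol.~51, pp. 49--54, 2015.

\bibitem{huang2015}
J.~Huang, C.~Wen, W.~Wang, and Y.-D.~Song, ``Adaptive finite-time consensus control of a group of uncertain nonlinear mechanical systems,'' \emph{Automatica}, vol.~51, pp. 292--301, 2015.

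\bibitem{dong2022}
Y.~Dong and Z.~Chen, ``Fixed-time synchronization of networked uncertain Euler-Lagrange systems,'' arXiv:2202.07866, 2022.

\bibitem{levant2013}
A.~Levant, ``On fixed and finite time stability in sliding mode control,'' in \emph{Proc. 52nd IEEE Conference on Decision and Control}, 2013, pp. 4260--4265.

\bibitem{efimov2017}
D.~Efimov, A.~Polyakov, A.~Levant, and W.~Perruquetti, ``Realization and discretization of asymptotically stable homogeneous systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~11, pp. 5962--5969, 2017.

\bibitem{levant2010}
A.~Levant and L.~M. Fridman, ``Accuracy of homogeneous sliding modes in the presence of fast actuators,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~3, pp. 810--814, 2010.

\bibitem{krstic2010}
M.~Krstic, ``Input delay compensation for forward complete and strict-feedforward nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~2, pp. 287--303, 2010.

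\bibitem{zhang2026}
K.-K.~Zhang, E.~Fridman, and P.~Wang, ``Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays,'' arXiv:2607.24595, 2026.

\bibitem{sharma2011}
N.~Sharma, S.~Bhasin, Q.~Wang, and W.~E. Dixon, ``Predictor-based control for an uncertain Euler--Lagrange system with input delay,'' \emph{Automatica}, vol.~47, no.~11, pp. 2332--2342, 2011.

\bibitem{zhao2026}
C.~Zhao, J.~Zhu, and L.~Guo, ``On global regulatability of robot manipulators by classical PID,'' arXiv:2609.01207, 2026.

\bibitem{xie2000}
L.-L.~Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Transactions on Automatic Control}, vol.~45, no.~12, pp. 2203--2217, 2000.

\bibitem{xue2002}
F.~Xue and L.~Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{Journal of Systems Science and Complexity}, vol.~15, no.~3, 2002.

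\bibitem{stein1970}
E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
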